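# Exact Spectral Elimination for Stochastic Depth at the Optimal Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Under stochastic depth, the training gradient is estimated by an average over random masks on the Boolean cube. A recent stratified sampler cancels a chosen set $\mathcal T$ of Fourier modes from this average and is never worse than i.i.d. sampling. It needs $2^{\operatorname{rank}(\mathcal T)}$ masks, which is exponential in the depth even for the first-order modes. We obtain both guarantees with $2^{\lceil\log_2(|\mathcal T|+1)\rceil}\le 2|\mathcal T|$ equally weighted masks. This budget is within a factor of two of optimal for every target set, and exactly optimal in the worst case for every size. More generally, at survival probability $1/2$ and with $M=2^m$ masks, one can remove a prescribed fraction $\lambda_S$ of the variance of each mode $S$ if and only if $\sum_S\lambda_S\le M-1$. The design is a shifted random linear code whose parity checks are drawn from stationary distributions of Markov chains. For a listed target set it can be sampled exactly in expected polynomial time. We extend the construction to all survival probabilities, with matching lower bounds in a range that includes drop rates $1/2,1/4,1/8,\dots$.

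## 1 Introduction

Stochastic depth (Huang et al., 2016) trains a residual network with $L$ blocks by switching blocks off according to a random mask $Z\in\{0,1\}^L$. If $g(Z)$ is the gradient under mask $Z$, its mean is estimated by

$$\widehat g=\frac1M\sum_{i=1}^M g(Z^{(i)}).$$

Each mask costs a forward and a backward pass, so the budget $M$ is the main resource.

Anonymous (2026) analyzed this estimator through the Fourier expansion of $g$ and proposed two samplers. Coordinate balancing removes the first-order modes, but it inflates the variance of every even-order mode. Affine stratification, their Theorem 4.2, removes any target set $\mathcal T$ and has covariance at most that of i.i.d. sampling for every $g$. Its budget is $2^r$, where $r$ is the rank of $\mathcal T$ over $\mathbb F_2$. For the $L$ first-order modes, this means evaluating all $2^L$ masks.

General methods for exact randomized integration need only $M>d$ points, where $d=|\mathcal T|$, but they pay on the remaining modes. The strongest guarantee we know of, due to Wang & Li (2026), permits an inflation of about $M/(M-d)$ over i.i.d. sampling. At $M=d+1$ this is a factor of about $M$.

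This leaves the following question.

> *How many masks are needed to cancel a given set of modes exactly, without increasing the variance for any gradient?*

We show that one mask per mode, plus one, is necessary, and that this number rounded up to a power of two is sufficient. Table 1 compares the result with earlier guarantees.

| Method | Budget $M$ | Variance off the target, relative to i.i.d. | Equal weights |
|---|---|---|---|
| Affine stratification (Anonymous, 2026) | $2^r$, up to $2^d$ | at most $1$ | yes |
| Coordinate balancing (first-order modes only) | any even $M$ | up to $M/(M-1)$ | yes |
| Ermakov & Zolotukhin (1960) | $d+1$ | $M$ | no |
| Wang & Li (2026) | any $M>d$ | at most $M/(M-d)$ | no |
| **Theorem 4.1** | **any power of two $M>d$** | **$1$** | **yes** |

Table 1: Exact cancellation of $d$ modes of rank $r$ at survival probability $1/2$.

Our contributions are the following.

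- **The optimal budget.** We determine the worst-case number of masks needed for exact elimination with covariance dominance. We also show that no stratified sampler can improve on $2^r$.
- **All attainable variance reductions.** For budgets that are powers of two, a single linear inequality describes the reductions that can be achieved mode by mode.
- **An exact sampler.** The design for a listed target set can be drawn in expected time polynomial in $L$ and $M$.
- **General survival probabilities.** The budget stays linear in the number of target modes of any bounded order. Cancellation is exact for dyadic probabilities, and arbitrarily close to exact for all others.

The main text contains the construction and the statements. Proofs are in Appendices A to C.

## 2 Related Work

**Stochastic depth.** The method is due to Huang et al. (2016), and Hayou & Ayed (2021) studied its regularizing effect. The Fourier formulation of mask variance, the goal of exact elimination with covariance dominance, and the use of latent variables for biased masks all come from Anonymous (2026). We strengthen their Theorem 4.2 and Proposition C.1.

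**Exact randomized integration.** Ermakov & Zolotukhin (1960) gave an unbiased weighted rule that is exact on a prescribed function space. The cube method (Deville & Tillé, 2004) and the Gram–Schmidt walk design (Harshaw et al., 2024) balance general covariates approximately. Wang & Li (2026) preserve $d$ arbitrary statistics of a distribution on $k$ points using $M$ weighted points. Their variance is at most $\frac{k-M}{(M-d)(k-d-1)}$ times the residual variance, which is optimal in the worst case over all statistics. For the indicators of $d+1$ equal classes under the uniform distribution, with $d+1$ dividing $M$, they obtain the smaller optimum $\frac{k-M}{M(k-d-1)}$. Corollary 4.2 shows that every set of Fourier modes attains this smaller constant. Its lower bound is the trace argument that they also use.

**Randomized codes and nets.** Random shifts and their variance formula are standard in quasi-Monte Carlo (Cranley & Patterson, 1976; L'Ecuyer & Lemieux, 2002). Our factors $1-\lambda_S$ play the role of the gain coefficients of Owen (1997). Coordinate balancing is a form of Latin hypercube sampling (McKay et al., 1979; Stein, 1987). A common way to protect chosen frequencies is to draw uniformly among the good generators, as Kritzer et al. (2019) do for lattices. In our setting this gives the factor $M/(M-d)$, and dominance fails already for two first-order targets.

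Families of codes that cover all nonzero vectors equally are classical (Loeliger, 1997). So is the existence of a single subspace avoiding a small set (Bose & Burton, 1966). Our main lemma combines the two properties: the subspaces avoid the set and cover its complement equally. Building a code one vector at a time is familiar from greedy codes (Conway & Sloane, 1986). Solving balance equations by a stationary distribution is familiar from Hart & Schmeidler (1989).

## 3 Formulation

### 3.1 Stochastic Depth Setup

We use the setting of Anonymous (2026). Block $\ell$ survives with probability $p_\ell\in(0,1)$, independently of the others, and $\mu_p$ denotes the resulting law on $\{0,1\}^L$. With the parameters and the data batch fixed, the masked gradient is a function $g:\{0,1\}^L\to\mathbb R^D$ with mean $\mu$. We assume nothing else about $g$. The variance of a vector means the trace of its covariance.

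### 3.2 Boolean Fourier Decomposition

The functions

$$\chi_S(z)=\prod_{\ell\in S}\frac{z_\ell-p_\ell}{\sqrt{p_\ell(1-p_\ell)}},\qquad S\subseteq[L],$$

form an orthonormal basis of $L^2(\mu_p)$ (O'Donnell, 2014). Write $g=\mu+\sum_S b_S\chi_S$. Here and below, **sums over $S$ range over nonempty sets**. The average of $M$ independent samples has

$$\operatorname{Cov}(\widehat g_{\rm iid})=\frac1M\sum_S b_Sb_S^\top .$$

We write $R_k=\sum_{|S|>k}\|b_S\|^2$ for the spectral tail, and

$$\delta_\ell=\min(p_\ell,1-p_\ell),\qquad \rho_S^2=\prod_{\ell\in S}\frac{\delta_\ell}{1-\delta_\ell}.$$

In the *uniform case*, where every $p_\ell=1/2$, we have $\rho_S=1$.

### 3.3 Structured Sampling and Reduction Profiles

**Definition 3.1.** An *$M$-mask design* is a random tuple $(Z^{(1)},\dots,Z^{(M)})$ whose law does not depend on $g$ and whose marginals average to $\mu_p$. Its estimator $\widehat g$ is therefore unbiased. The design

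- *eliminates* $\mathcal T$ if $\sum_i\chi_S(Z^{(i)})=0$ almost surely for each $S\in\mathcal T$;
- is *dominant* if $\operatorname{Cov}(\widehat g)\preceq\operatorname{Cov}(\widehat g_{\rm iid})$ for every $g$;
- has *reduction profile* $(\lambda_S)$, with $\lambda_S\in[0,1]$, if for every $g$,

$$\operatorname{Cov}(\widehat g)=\frac1M\sum_S(1-\lambda_S)\,b_Sb_S^\top. \tag{1}$$

A design with a reduction profile is dominant, and it eliminates every $S$ with $\lambda_S=1$. The budget limits which profiles can occur.

**Theorem 3.2 (Budget constraint).** *Let $\lambda_S\in[0,1]$. If an $M$-mask design satisfies $\operatorname{Var}(\widehat g)\le\frac1M\sum_S(1-\lambda_S)b_S^2$ for every scalar $g$, then*

$$1+\sum_S\frac{\lambda_S}{\rho_S^2}\le M. \tag{2}$$

*In particular, a dominant design that eliminates $\mathcal T$ has $M\ge1+\sum_{S\in\mathcal T}\rho_S^{-2}$.*

Stratified samplers draw their masks independently, from different distributions. They can be exponentially far from this bound.

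**Proposition 3.3 (Cost of independence).** *In the uniform case, a design with independent masks that eliminates $\mathcal T$ has $M\ge2^{\operatorname{rank}(\mathcal T)}$.*

## 4 Targeted Spectral Elimination

We first attain (2) in the uniform case. We then apply the result to first-order modes and extend it to general survival probabilities.

### 4.1 Exact Spectral Elimination

**Target and design.** Identify $S$ with its indicator $s\in\mathbb F_2^L$, and let $M=2^m>|\mathcal T|$. We construct a random matrix $G\in\mathbb F_2^{m\times L}$ such that, for $s\ne0$,

$$\Pr(Gs=0)=\begin{cases}0,&s\in\mathcal T,\\ 1/M,&s\notin\mathcal T.\end{cases} \tag{3}$$

Start with $V=\mathbb F_2^L\oplus\mathbb F_2^m$. Let $A$ consist of $0$, the targets, and enough vectors from the second summand to make $|A|=M$. Repeat the following steps until $|V|=M$.

1. For $s\notin A$, define a random set $B_s$ by adding uniformly chosen pairs $\{v,v+s\}$ to $A\cup(A+s)$ until it has $2M$ elements.
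2. Consider the Markov chain on $V\setminus A$ that moves from $s$ to a uniform element of $B_s\setminus A$. Draw $s$ from a stationary distribution $\pi$ of this chain.
3. Draw $B_s$, and replace $(V,A)$ by $(V/\langle s\rangle,\ B_s/\langle s\rangle)$.

The matrix $G$ is the resulting map from $\mathbb F_2^L$ to the final quotient.

Stationarity is what makes (3) exact. A vector $v\notin A$ is sent to zero in the current round with probability $\pi(v)$. It lies in $B_s$ with probability $M\pi(v)$, and in that case it forfeits a chance of $1/M$ of being sent to zero for the first time in a later round. The gain and the loss cancel.

**Sampling.** Draw $\xi$ uniformly from $\mathbb F_2^L$, independently of $G$, and use the masks

$$Z^{(y)}=G^\top y+\xi,\qquad y\in\mathbb F_2^m.$$

**Unbiasedness.** The shift $\xi$ makes each mask uniform.

**Theorem 4.1 (Exact spectral elimination at the optimal budget).** *Consider the uniform case with $M=2^m\ge2$. Numbers $\lambda_S\in[0,1]$ form the reduction profile of an $M$-mask design if and only if*

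$$\sum_S\lambda_S\le M-1.$$

*In particular, for every target set with $|\mathcal T|<M$, the design above eliminates $\mathcal T$ and satisfies, for every $g$,*

$$\operatorname{Cov}(\widehat g_{\rm iid})-\operatorname{Cov}(\widehat g)=\frac1M\sum_{S\in\mathcal T}b_Sb_S^\top\succeq0.$$

This is the covariance that i.i.d. sampling would have if the targeted coefficients $b_S$ were known and their terms subtracted from $g$. When $\mathcal T\cup\{0\}$ is a subspace of size $M$, we recover the conclusion of Theorem 4.2 of Anonymous (2026).

**Sampling budget.** For $L=16$, affine stratification needs $65{,}536$ masks to eliminate the first-order modes. Theorem 4.1 needs $32$, and with $256$ masks it also eliminates every second-order mode. Both the budget and the residual variance can be determined exactly.

**Corollary 4.2 (Optimality).** *Consider the uniform case.*

1. *For $1\le d<2^L$, the least $M$ such that every set of $d$ modes is eliminated by a dominant design with at most $M$ masks is $2^{\lceil\log_2(d+1)\rceil}$.*
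2. *Let $|\mathcal T|=d\le2^L-2$, and let $M\ge2$ be a power of two with $d<M\le2^L$. There is an $M$-mask design with*
$$\operatorname{Cov}(\widehat g)=c_*\sum_{S\notin\mathcal T}b_Sb_S^\top,\qquad c_*=\frac{2^L-M}{M(2^L-d-1)}.$$
*Conversely, let $w(z)$ be random real weights, independent of $g$, of which at most $M$ are nonzero. If $\sum_zw(z)g(z)$ has mean squared error at most $c\sum_{S\notin\mathcal T}b_S^2$ for every scalar $g$, then $c\ge c_*$.*

For Fourier targets, $c_*$ improves the general bound of Wang & Li (2026) by the factor $M/(M-d)$.

**Computation.** The chain in step 2 has exponentially many states, but its stationary distribution can be sampled efficiently.

**Theorem 4.3 (Exact sampler).** *Given the list $\mathcal T$ and a power of two $M>|\mathcal T|$, the design above can be drawn exactly in expected time polynomial in $L$ and $M$.*

The sampler does not evaluate the network, so the masks can be generated before training.

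### 4.2 First-Order Spectral Elimination

Theorem 4.1 of Anonymous (2026) gives the covariance of coordinate balancing as

$$\operatorname{Cov}(\widehat g_{\rm FO})=\frac1M\sum_S\Big[1+\frac{(-1)^{|S|}}{(M-1)^{|S|-1}}\Big]b_Sb_S^\top. \tag{4}$$

Whether this improves on i.i.d. sampling depends on the spectrum of $g$. Our results determine when that dependence can be avoided.

**Corollary 4.4.** *Consider the uniform case with $M\ge2$ a power of two.*

1. *A dominant design that eliminates all first-order modes exists if and only if $M>L$. In that case one can achieve $\operatorname{Var}(\widehat g)=R_1/M$.*
2. *If $M\ge1+8L/7$, there is a design whose coefficients agree with (4) on odd orders and equal $1$ on even orders. For every $g$, its covariance is at most both $\operatorname{Cov}(\widehat g_{\rm FO})$ and $\operatorname{Cov}(\widehat g_{\rm iid})$.*

For $M\le L$, every design that eliminates the first-order modes must therefore increase the variance for some gradient.

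### 4.3 General Survival Probabilities

Fix a prime $q$, and let $M,Q_1,\dots,Q_L$ be powers of $q$, each at least $q$. We generate $Z_\ell$ from a latent variable with $Q_\ell$ equally likely values, and apply the construction to the latent variables. Let $\varphi_\ell$ be the fractional part of $Q_\ell p_\ell$, and put

$$\tau_\ell=1-\frac{\varphi_\ell(1-\varphi_\ell)}{Q_\ell\,p_\ell(1-p_\ell)},\qquad \tau_S=\prod_{\ell\in S}\tau_\ell,\qquad n_S=\prod_{\ell\in S}(Q_\ell-1).$$

**Theorem 4.5 (General survival probabilities).** *Let $a_S\in[0,1]$. If*

$$1+\sum_Sa_Sn_S\le M, \tag{5}$$

*then some $M$-mask design has reduction profile $\lambda_S=a_S\tau_S$. If $Q_\ell\delta_\ell\le1$ for every $\ell$, then $\tau_S=n_S\rho_S^2$ and (5) is also necessary.*

The theorem has the following special cases.

- **Binary latent variables.** Taking $Q_\ell=2$ gives the attenuation $\rho_S^2$ of Proposition C.1 of Anonymous (2026) on every target. The requirement falls from $M=2^{\operatorname{rank}(\mathcal T)}$ to $M>|\mathcal T|$, which is necessary.
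- **Drop rates $1/Q_\ell$.** Here $\tau_S=1$, so (2) describes all reduction profiles at budget $M$.
- **Dyadic probabilities.** Elimination is exact whenever each $Q_\ell p_\ell$ is an integer. For the schedule $p_\ell=1-\ell/(2L)$ with $L$ a power of two, a dominant design with $2L^2$ masks eliminates all first-order modes.
- **Arbitrary probabilities.** We always have $\tau_\ell\ge1-1/(4Q_\ell p_\ell(1-p_\ell))$. For $0<\varepsilon<1$, take the least powers of two that make this bound at least $1-\varepsilon$. A dominant design with at most $\sum_\ell1/(\varepsilon p_\ell(1-p_\ell))$ masks then removes at least a fraction $1-\varepsilon$ of the variance of every first-order mode.

## 5 Training Benefits of Variance Reduction

Throughout this section we take the uniform case, with $2\le M\le2^L$ a power of two.

### 5.1 The Largest Reduction in a Single Step

List the energies $\|b_S\|^2$ in decreasing order as $e_1\ge e_2\ge\cdots$. The translates $g(\cdot+x)$, for $x\in\mathbb F_2^L$, all have the same energies.

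**Corollary 5.1.** *Targeting the $M-1$ largest modes gives variance $\frac1M\sum_{j\ge M}e_j$ for every translate of $g$. Every dominant $M$-mask design has at least this variance for some translate.*

Thus, given only the energies, the best guarantee available to a dominant design is the squared error of the best $(M-1)$-term approximation of $g-\mu$, divided by $M$.

### 5.2 Training Loss

The variance formula can be inserted into the argument of Theorem 5.4 of Anonymous (2026). Let $\theta_{t+1}=\theta_t-\alpha\widehat g_t$, with a fresh draw of the design for $\mathcal T$ at each step and $|\mathcal T|<M$. Write $\mu(\theta)$ for the mean gradient, and $\mathcal E(\theta)\ge0$ for the excess loss over a reference point $\theta^\star$.

**Corollary 5.2.** *Suppose that, for constants $c,\beta>0$ and $R\ge 0$, all iterates satisfy*

$$\langle\mu(\theta),\theta-\theta^\star\rangle\ge c\,\mathcal E(\theta),\qquad\|\mu(\theta)\|^2\le\beta\,\mathcal E(\theta),\qquad\sum_{S\notin\mathcal T}\|b_S(\theta)\|^2\le R.$$

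*Then for $0<\alpha\le c/\beta$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal E(\theta_t)\le\frac{\|\theta_0-\theta^\star\|^2}{\alpha cT}+\frac{\alpha R}{cM}.$$

With $O(L^k)$ masks, the noise term therefore involves only the tail $R_k$. This bound accounts for mask noise. Sampling the data batch adds its own variance.

## 6 Conclusion

For uniform masks and budgets that are powers of two, exact spectral elimination with covariance dominance costs one mask per mode, plus one. The exponential cost of stratification comes from drawing the masks independently. Two questions remain open here: the attainable profiles at other budgets, and the optimal budget for survival probabilities outside the range where Theorem 4.5 is sharp. Our results concern second moments, and we have not measured their effect on test accuracy.

## References

Anonymous. Structured sampling for stochastic depth. Submission to ICLR 2027, 2026.

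R. C. Bose and R. C. Burton. A characterization of flat spaces in a finite geometry and the uniqueness of the Hamming and the MacDonald codes. *Journal of Combinatorial Theory*, 1, 1966.

J. H. Conway and N. J. A. Sloane. Lexicographic codes: error-correcting codes from game theory. *IEEE Transactions on Information Theory*, 32, 1986.

R. Cranley and T. N. L. Patterson. Randomization of number theoretic methods for multiple integration. *SIAM Journal on Numerical Analysis*, 13, 1976.

J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 91, 2004.

S. M. Ermakov and V. G. Zolotukhin. Polynomial approximations and the Monte-Carlo method. *Theory of Probability and Its Applications*, 5, 1960.

A. Göbel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.

C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119, 2024.

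S. Hart and D. Schmeidler. Existence of correlated equilibria. *Mathematics of Operations Research*, 14, 1989.

S. Hayou and F. Ayed. Regularization in ResNet with stochastic depth. *NeurIPS*, 2021.

G. Huang, Y. Sun, Z. Liu, D. Sedra, and K. Q. Weinberger. Deep networks with stochastic depth. *ECCV*, 2016.

P. Kritzer, F. Y. Kuo, D. Nuyens, and M. Ullrich. Lattice rules with random $n$ achieve nearly the optimal $\mathcal O(n^{-\alpha-1/2})$ error independently of the dimension. *Journal of Approximation Theory*, 240, 2019.

P. L'Ecuyer and C. Lemieux. Recent advances in randomized quasi-Monte Carlo methods. In *Modeling Uncertainty*. Kluwer, 2002.

H.-A. Loeliger. Averaging bounds for lattices and linear codes. *IEEE Transactions on Information Theory*, 43, 1997.

M. D. McKay, R. J. Beckman, and W. J. Conover. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics*, 21, 1979.

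R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis*, 34, 1997.

M. Stein. Large sample properties of simulations using Latin hypercube sampling. *Technometrics*, 29, 1987.

Z. Wang and M. Li. Protected unbiased sparsification: a sharp Loewner curve. arXiv:2611.15247, 2026.

## A Proofs

A covariance identity for vector-valued $g$ follows from the scalar identity applied to each linear functional of $g$. We therefore prove (1) for scalar $g$.

### A.1 Proof of Theorem 3.2

Let $z$ take the less likely value in each coordinate, with ties broken arbitrarily. Then $\chi_S(z)^2=\rho_S^{-2}$. Let $g$ be the indicator of $z$, and put $a=\mu_p(z)>0$. We have $b_S=a\chi_S(z)$ and $\sum_Sb_S^2=a-a^2$.

Since $M\widehat g$ is a nonnegative integer, $\mathbb E\,\widehat g^{\,2}\ge a/M$. The hypothesis gives

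$$\frac aM-a^2\le\operatorname{Var}(\widehat g)\le\frac1M\Big(a-a^2-a^2\sum_S\lambda_S\rho_S^{-2}\Big),$$

which rearranges to (2).

If a design eliminates $\mathcal T$, its error for $g$ equals its error for $g-\sum_{S\in\mathcal T}b_S\chi_S$. Dominance, applied to the latter function, gives the hypothesis with $\lambda=\mathbf 1_{\mathcal T}$. ∎

### A.2 Proof of Proposition 3.3

For $S\in\mathcal T$, the sum $\sum_i\chi_S(Z^{(i)})$ has independent terms and variance zero. Each term is therefore almost surely constant. So each mask is confined to one of the $2^{\operatorname{rank}(\mathcal T)}$ level sets of the map $z\mapsto(\chi_S(z))_{S\in\mathcal T}$. The marginals average to the uniform law, so every level set must contain a mask. ∎

### A.3 Proof of Theorem 4.1

We work over $\mathbb F_q$ for a prime $q$, since Appendix C needs this generality. Let $M=q^m$ with $m\ge1$. A *line* is a one-dimensional subspace. A *cone* is a set that contains $0$ and is closed under scalar multiplication. A cone $A$ is the union of $\{0\}$ and $(|A|-1)/(q-1)$ lines.

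**Lemma A.1 (Uniform covering of the complement of a cone).** *Let $V$ be a finite vector space over $\mathbb F_q$, and let $A\subseteq V$ be a cone with $|A|=M$. There is a random subspace $K$ of codimension $m$ such that*

$$\Pr(v\in K)=\frac1M\mathbf 1\{v\notin A\}\qquad\text{for all }v\ne0.$$

*Proof.* We use induction on $\dim V\ge m$. If $\dim V=m$, then $A=V$ and we take $K=\{0\}$.

Let $\dim V>m$ and $\Omega=V\setminus A$. For $s\in\Omega$, the image of $A$ in $V/\langle s\rangle$ is a cone with at most $M$ elements, and the quotient has at least $M$ elements. Add a uniformly random set of further lines, of the size needed to obtain a cone $A_s$ with exactly $M$ elements. Let $B_s\subseteq V$ be the preimage of $A_s$. It is a cone with

$$A+\langle s\rangle\subseteq B_s,\qquad|B_s|=qM.$$

Hence $|B_s\cap\Omega|=(q-1)M$, and

$$P(s,v)=\frac{\Pr(v\in B_s)}{(q-1)M},\qquad s,v\in\Omega, \tag{6}$$

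is a stochastic matrix. Let $\pi$ be any stationary distribution. For $c\in\mathbb F_q^\times$ we have $P(s,cv)=P(s,v)$, so $\pi=\pi P$ implies $\pi(cv)=\pi(v)$.

Draw $s\sim\pi$, and then draw $A_s$. Apply the induction hypothesis to $(V/\langle s\rangle,A_s)$, and let $K$ be the preimage in $V$ of the resulting subspace. Then $K$ has codimension $m$, and for $v\ne0$,

$$\Pr(v\in K\mid s,A_s)=\mathbf 1\{v\in\langle s\rangle\}+\frac1M\mathbf 1\{v\notin B_s\}. \tag{7}$$

Indeed, if $v\in\langle s\rangle$, then $v$ lies in both $K$ and $B_s$. Otherwise its image in the quotient is nonzero, and the induction hypothesis applies.

For $v\in A\setminus\{0\}$, both terms of (7) vanish, because $A$ is a cone, $s\notin A$, and $A\subseteq B_s$. For $v\in\Omega$, averaging (7) and using (6) gives

$$\Pr(v\in K)=\sum_{c\ne0}\pi(cv)+\frac1M-(q-1)(\pi P)(v)=\frac1M.\qquad∎$$

**Lemma A.2 (Prescribed kernel probabilities).** *Let $\Lambda:\mathbb F_q^n\setminus\{0\}\to[0,1]$ satisfy $\Lambda(cs)=\Lambda(s)$ for $c\ne0$, and $\sum_{s\ne0}\Lambda(s)\le M-1$. There is a random matrix $G\in\mathbb F_q^{m\times n}$ with*

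$$\Pr(Gs=0)=\frac{1-\Lambda(s)}M\qquad\text{for all }s\ne0.$$

*Proof.* Put $J=(M-1)/(q-1)$ and $V=\mathbb F_q^n\oplus\mathbb F_q^m$. Regard $\Lambda$ as a weight on the lines of the first summand. Its total is at most $J$. Spread the missing weight equally over the $J$ lines of the second summand, and give all other lines weight zero.

The weights now lie in $[0,1]$ and sum to the integer $J$. The polytope of such weight vectors has only $0/1$ vertices: a point with one fractional coordinate has a second one, and the two can be perturbed in opposite directions. So there is a random set of $J$ lines whose inclusion probabilities are the given weights. Its union $A$ is a cone with $|A|=M$, and $\Pr(s\in A)=\Lambda(s)$ for nonzero $s\in\mathbb F_q^n$.

Given $A$, draw $K$ from Lemma A.1. Let $G$ represent the composition $\mathbb F_q^n\to V\to V/K\cong\mathbb F_q^m$. Then $\Pr(Gs=0)=\Pr(s\in K)=\Pr(s\notin A)/M$. ∎

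The next lemma is the usual variance formula for a random shift. Write $\omega_s(x)=\exp(2\pi\mathrm i\,s^\top x/q)$, and expand a function $h:\mathbb F_q^n\to\mathbb R$ as $h=\sum_s\tilde h(s)\omega_s$.

**Lemma A.3.** *Let $G$ be as in Lemma A.2, and let $\xi\in\mathbb F_q^n$ be uniform and independent of $G$. Put $X^{(y)}=G^\top y+\xi$ for $y\in\mathbb F_q^m$. Then each $X^{(y)}$ is uniform, and*

$$\operatorname{Var}\Big(\frac1M\sum_yh(X^{(y)})\Big)=\frac1M\sum_{s\ne0}(1-\Lambda(s))\,|\tilde h(s)|^2.$$

*Proof.* Uniformity follows from that of $\xi$. The average of $\omega_s(G^\top y)$ over $y$ is $\mathbf 1\{Gs=0\}$. Therefore

$$\frac1M\sum_yh(X^{(y)})-\tilde h(0)=\sum_{s\ne0}\tilde h(s)\,\mathbf 1\{Gs=0\}\,\omega_s(\xi).$$

Apply Parseval's identity in $\xi$, and then average over $G$. ∎

*Proof of Theorem 4.1.* Necessity is Theorem 3.2 with $\rho_S=1$.

For sufficiency, take $q=2$, $n=L$ and $\Lambda(s)=\lambda_S$, and use the points $X^{(y)}$ as masks. Since $\chi_S=(-1)^{|S|}\omega_s$, Lemma A.3 with $h=g$ is exactly (1).

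For $\lambda=\mathbf 1_{\mathcal T}$, the fixed set $A$ of Section 4.1 can replace the random cone in Lemma A.2. The procedure of that section is then the induction of Lemma A.1, so it satisfies (3) and hence (1). For $S\in\mathcal T$, the sample average of $\chi_S$ has mean zero and variance zero, so it vanishes almost surely. ∎

### A.4 Proof of Corollary 4.2

*Part 1.* Theorem 4.1 gives the upper bound. For the lower bound, let $j=\lfloor\log_2(d+1)\rfloor$. Choose $\mathcal T$ of size $d$ containing all nonempty subsets of $[j]$.

If a design eliminates $\mathcal T$, the empirical distribution of its first $j$ bits has no nontrivial Fourier coefficient. That distribution is therefore uniform, so $2^j$ divides the number of masks. If the design is also dominant, Theorem 3.2 shows that there are at least $d+1$ masks. The least multiple of $2^j$ that is at least $d+1$ is $2^{\lceil\log_2(d+1)\rceil}$.

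*Part 2.* Set $\lambda_S=1$ on $\mathcal T$, and $\lambda_S=(M-1-d)/(2^L-1-d)$ elsewhere. These numbers lie in $[0,1]$ and sum to $M-1$. Theorem 4.1 gives the stated covariance.

For the converse, taking $g=1$ forces $\sum_zw(z)=1$ almost surely. Parseval's identity and the Cauchy–Schwarz inequality then give

$$\sum_S\Big(\sum_zw(z)\chi_S(z)\Big)^2=2^L\sum_zw(z)^2-1\ge\frac{2^L}M-1. \tag{8}$$

Applying the hypothesis to each $g=\chi_S$ bounds the expectation of the left side by $c\,(2^L-1-d)$. Hence $c\ge c_*$. ∎

### A.5 Proof of Corollary 4.4

Part 1 follows from Theorems 3.2 and 4.1, with $\mathcal T$ the set of singletons.

For part 2, let $\lambda_S=(M-1)^{1-|S|}$ when $|S|$ is odd, and $\lambda_S=0$ otherwise. Using $\binom Lk\le L^k/k!$, we obtain

$$\sum_S\lambda_S\le(M-1)\sinh\frac L{M-1}\le(M-1)\sinh\frac78<M-1.$$

Theorem 4.1 supplies the design. Both covariance comparisons hold term by term. ∎

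### A.6 Proofs of Corollaries 5.1 and 5.2

*Corollary 5.1.* The first claim follows from Theorem 4.1.

For a dominant design, let $U_S$ be the sample average of $\chi_S$, and put $y_S=M\,\mathbb EU_S^2$. Dominance gives $y_S\in[0,1]$, and (8) gives $\sum_Sy_S\ge2^L-M$. Translation by $x$ multiplies $b_S$ by $(-1)^{s^\top x}$. Averaging the variance over $x$ removes the cross terms and leaves $\frac1M\sum_Sy_S\|b_S\|^2$. Under the constraints on $y$, this is minimized by putting weight one on the $2^L-M$ smallest energies. The minimum is $\frac1M\sum_{j\ge M}e_j$. ∎

*Corollary 5.2.* Given $\theta_t$, the estimator is unbiased and has variance at most $R/M$. Expanding the square gives

$$\mathbb E\big[\|\theta_{t+1}-\theta^\star\|^2\mid\theta_t\big]\le\|\theta_t-\theta^\star\|^2-(2\alpha c-\alpha^2\beta)\,\mathcal E(\theta_t)+\frac{\alpha^2R}M.$$

We have $2\alpha c-\alpha^2\beta\ge\alpha c$. Take expectations, sum over $t<T$, and divide by $\alpha cT$. ∎

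## B Exact Sampling: Proof of Theorem 4.3

Fix $q$. We show that, given the list $A$, the subspace of Lemma A.1 can be drawn in expected time polynomial in $M$ and $n=\dim V$. Theorem 4.3 is the case $q=2$, $n=L+m$. We keep the notation of that lemma and write $N=q^n$.

The induction has $n-m$ rounds, and passing to a quotient is linear algebra. The cone $A_s$ can be drawn by sampling uniform vectors of the quotient and adding each new line found. While the current cone has fewer than $M$ elements, each trial succeeds with probability at least $1/M$. A step of $P$ consists of drawing $A_s$ and then a uniform element of $B_s\setminus A$. All these operations take expected polynomial time. It remains to draw from a stationary distribution of $P$ when $n>m$.

**When $A$ does not span $V$.** Let $W$ be the span of $A$. For $s\notin W$, the set $A+\langle s\rangle$ already has $qM$ elements, so it equals $B_s$. The chain moves from $s$ to $cs+a$, with $(c,a)$ uniform in $\mathbb F_q^\times\times A$. Each of these maps permutes $V\setminus W$. The uniform distribution on $V\setminus W$ is therefore stationary, and it can be drawn by rejection.

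From now on, assume that $A$ spans $V$. Let $u$ be the uniform distribution on $\Omega$, and put $t=Mn$.

**Step 1: comparison with a random walk.** Let $F$ be the transition matrix on $V$ of $s\mapsto cs+a$, with $(c,a)$ uniform in $\mathbb F_q^\times\times A$. Condition on the scalars used in $t$ steps. Since $A$ is a cone, the position is then a translate of a sum of $t$ independent uniform elements of $A$.

Consider a nontrivial character of $V$, and suppose it is nontrivial on $j$ lines of $A$. Its average over $A$ is $1-qj/M$. Since $A$ spans $V$, we have $1\le j\le(M-1)/(q-1)$, so this average has absolute value at most $1-q/M$. Fourier inversion gives

$$F^t(s,v)\le\frac1N+e^{-qn}\le\frac1N+\frac1{N^2}. \tag{9}$$

By symmetry, all vectors outside $A+\langle s\rangle$ have the same probability $\vartheta_s$ of lying in $B_s$. Set $\vartheta_s=0$ if there are no such vectors. Then

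$$P(s,v)=P_0(s,v)+\kappa_su(v),$$

where

$$P_0(s,v)=\frac{(1-\vartheta_s)\,\mathbf 1\{v\in A+\langle s\rangle\}}{(q-1)M},\qquad\kappa_s=\frac{\vartheta_s(N-M)}{(q-1)M}.$$

Thus, from state $s$, the chain *restarts* from $u$ with probability $\kappa_s$.

Any $v\in\Omega\cap(A+\langle s\rangle)$ has the form $cs+a$ with $c\ne0$. Hence $P_0\le F$ entrywise on $\Omega\times\Omega$. From (9) and $|\Omega|=N-M\le N-2$ we obtain

$$P_0^t(s,v)\le u(v),\qquad r_s:=\sum_{v\in\Omega}P_0^t(s,v)\le1-\frac1N. \tag{10}$$

Here $r_s$ is the probability of no restart in $t$ steps from $s$.

**Step 2: mixing.** Let $(Y_j)$ be the chain started at $s$. Let $\sigma$ be the time of the first restart, or $t$ if no restart occurs by then. The law of $Y_\sigma$ is

$$\nu_s=P_0^t(s,\cdot)+(1-r_s)u.$$

By (10),

$$\|\nu_s-u\|_{\rm TV}=\sum_v\big(P_0^t(s,v)-r_su(v)\big)_+\le(1-r_s)\sum_vP_0^t(s,v)=r_s(1-r_s)\le\frac14.$$

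Any two of the laws $\nu_s$ therefore share mass at least $1/2$.

Put $\gamma=1-1/(2t)$ and $\Gamma=(1-\gamma)\sum_{j\ge0}\gamma^jP^j$. A step of $\Gamma$ consists of a geometric number of steps of $P$, with mean less than $2t$. By the strong Markov property and $\gamma^t\ge1/2$,

$$\Gamma(s,v)\ge(1-\gamma)\,\mathbb E\sum_{j\ge\sigma}\gamma^j\mathbf 1\{Y_j=v\}=\mathbb E\big[\gamma^\sigma\,\Gamma(Y_\sigma,v)\big]\ge\tfrac12(\nu_s\Gamma)(v).$$

Hence any two rows of $\Gamma$ share mass at least $1/4$, and $\Gamma$ contracts total variation distance by a factor $3/4$. A stationary distribution $\pi$ of $P$ is also stationary for $\Gamma$. It is therefore unique, and

$$\|u\Gamma^k-\pi\|_{\rm TV}\le(3/4)^k. \tag{11}$$

By (10), the stationary chain restarts within $t$ steps with probability at least $1/N$. A union bound gives $t\sum_s\pi(s)\kappa_s\ge1/N$. Consequently,

$$\pi(v)\ge u(v)\sum_s\pi(s)\kappa_s\ge\frac1{tN^2}\qquad\text{for all }v\in\Omega. \tag{12}$$

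**Step 3: removing the error.** We use the mixture reduction of Göbel et al. (2024), which we spell out. Let $\varepsilon=tN^2(3/4)^k$, with $k$ large enough that $\varepsilon<1$. By (11) and (12), $u\Gamma^k\le(1+\varepsilon)\pi$ pointwise. So

$$\zeta=\frac{\pi-(1-\varepsilon)\,u\Gamma^k}\varepsilon$$

is a probability distribution. With probability $1-\varepsilon$, simulate $k$ steps of $\Gamma$ from $u$ and output the result. With probability $\varepsilon$, compute $\zeta$ explicitly and sample from it. The output has law exactly $\pi$.

The entries of $P$ are rationals with $O(\log N)$ bits, and $\Gamma=(1-\gamma)(I-\gamma P)^{-1}$. Exact linear algebra therefore carries out the second branch in expected time $O((Nk)^{C})$, for an absolute constant $C$. Since $t\le N^2$, we can choose $k=O(\log N)$ with $\varepsilon(Nk)^C\le1$. The second branch then contributes $O(1)$ to the expected time. The first branch uses an expected $O(kt)=O(Mn^2)$ steps of $P$. ∎

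## C General Survival Probabilities: Proof of Theorem 4.5

**Latent variables.** Write $Q_\ell=q^{k_\ell}$ and $n=\sum_\ell k_\ell$. Let $X=(X_1,\dots,X_L)$ be uniform on $\prod_\ell\mathbb F_q^{k_\ell}=\mathbb F_q^n$. Label the values of $X_\ell$ by $0,\dots,Q_\ell-1$. Given $X$, draw the mask coordinates independently, with

$$\Pr(Z_\ell=1\mid X_\ell\text{ has label }j)=\min\{1,\max\{0,Q_\ell p_\ell-j\}\}. \tag{13}$$

These probabilities average to $p_\ell$, so $Z\sim\mu_p$. The label $\lfloor Q_\ell p_\ell\rfloor$ gives probability $\varphi_\ell$, and every other label gives $0$ or $1$. Hence

$$\mathbb E\operatorname{Var}(Z_\ell\mid X_\ell)=\frac{\varphi_\ell(1-\varphi_\ell)}{Q_\ell}.$$

It follows that $\psi_\ell(X_\ell)=\mathbb E[\chi_{\{\ell\}}(Z)\mid X_\ell]$ has mean zero and second moment $\tau_\ell$.

For scalar $g$, conditional independence gives

$$h(x):=\mathbb E[g(Z)\mid X=x]=\mu+\sum_Sb_S\prod_{\ell\in S}\psi_\ell(x_\ell).$$

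For a frequency $s=(s_1,\dots,s_L)\in\prod_\ell\mathbb F_q^{k_\ell}$, let $\operatorname{supp}(s)=\{\ell:s_\ell\ne0\}$. Each $\psi_\ell$ has mean zero, so the term indexed by $S$ involves only frequencies with support exactly $S$. By Parseval's identity,

$$\sum_{\operatorname{supp}(s)=S}|\tilde h(s)|^2=\tau_Sb_S^2. \tag{14}$$

**Sufficiency.** For $s\ne0$, put $\Lambda(s)=a_{\operatorname{supp}(s)}$. This function is invariant under nonzero scalars. There are $n_S$ frequencies with support $S$, so (5) is the remaining hypothesis of Lemma A.2.

Draw the points $X^{(y)}$ of Lemma A.3. Given these points, draw one mask from each by (13), independently. Each mask has law $\mu_p$. Conditioning on the latent points gives

$$\operatorname{Var}(\widehat g)=\frac1M\,\mathbb E\operatorname{Var}(g(Z)\mid X)+\frac1M\sum_{s\ne0}(1-\Lambda(s))\,|\tilde h(s)|^2.$$

The law of total variance gives

$$\mathbb E\operatorname{Var}(g(Z)\mid X)+\sum_{s\ne0}|\tilde h(s)|^2=\sum_Sb_S^2.$$

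Combining these two identities with (14), we obtain

$$\operatorname{Var}(\widehat g)=\frac1M\sum_S(1-a_S\tau_S)\,b_S^2.$$

**Necessity.** Suppose $Q_\ell\delta_\ell\le1$ for every $\ell$. Then $\varphi_\ell(1-\varphi_\ell)=Q_\ell\delta_\ell(1-Q_\ell\delta_\ell)$, so

$$\tau_\ell=1-\frac{1-Q_\ell\delta_\ell}{1-\delta_\ell}=(Q_\ell-1)\frac{\delta_\ell}{1-\delta_\ell}.$$

Thus $\tau_S=n_S\rho_S^2$. For $\lambda_S=a_S\tau_S$, the constraint (2) of Theorem 3.2 is exactly (5). ∎
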